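\documentclass{article}
\usepackage{amsmath,amsfonts,amsthm}
\usepackage[letterpaper]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}

\title{Paying Against a Prophet: Path Covers and\\ Online Shortest Paths with Random Costs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Cristi and Oren study an agent who walks through a directed acyclic graph and sees the random rewards of the edges leaving its current node. They compare it with a prophet who sees all rewards. We ask what happens when the edges carry costs. We assume that costs at different nodes are independent and that the costs leaving one node have a log-concave joint survival function, as independent monotone hazard rate (MHR) costs do. The competitive ratio then depends on the size and the cost of a path cover. If $k$ paths cover all nodes other than the target, and their total expected cost is at most $r$ times the prophet's, then the optimal online policy is $(e(2k-1)+3\sqrt r)$-competitive. This is tight up to a constant factor for all $k$ and $r$. In particular, a traveler among $k$ locations who can wait for free pays $O(k)$ times as much as the prophet in expectation, whatever the time horizon.

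For graphs covered by $k$ paths of cost zero, we analyze two variants. If the distributions are arbitrary but every node has a fallback route of cost at most $B$, the expected online cost is at most $e\,B^{k/(k+1)}\E(OPT)^{1/(k+1)}$. The exponent is optimal for every $k$, and the constant is optimal as $k\to\infty$. If costs are MHR and edges outside the cover carry up to $d\ge1$ capacitated labels, the worst-case ratio is $2^{\Theta(kd)}$ for $k\ge2$, whereas for rewards the loss is at most $k(d+2)$.
\end{abstract}

\section{Introduction}

A prophet inequality compares a decision maker (DM), who sees independent random values one at a time, with a prophet who sees them all in advance. When the task is to accept one reward, the DM can secure half of the prophet's expectation~\cite{KS78}. When the task is to accept one cost, no bounded ratio holds in general~\cite{EHLM17}. Livanos and Mehta~\cite{LM24} recover a constant by restricting the distribution: for a long IID sequence of sufficiently smooth MHR costs, the ratio is $2$.

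Cristi and Oren~\cite{CO24} extend the reward problem to planning. Their DM chooses a path in a directed acyclic graph (DAG), and learns the value of an edge upon reaching its tail. They show that the DM loses a factor of $\Theta(k)$ in the worst case, where the \emph{width} $k$ is the number of paths needed to cover the nodes. In many planning problems, however, the goal is fixed and the DM wants to reach it cheaply. This paper asks: \emph{which property of the graph controls the competitive ratio when the edges carry costs?}

\paragraph{Planning with Costs.}
The DM must travel from $s$ to $t$. We write $ALG$ for the cost of its path and $OPT$ for the cost of the shortest path in hindsight. The algorithm of~\cite{CO24} imitates the prophet with some probability, and otherwise follows a covering path. With rewards, following that path does no harm. With costs, it can be far more expensive than the prophet's whole trip. In fact, the ratio is unbounded on graphs of width $1$ in which every cost is constant or uniform (Example~\ref{ex:focal}).

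\paragraph{Results: Graphs with a Free Cover.}
Suppose first that $k$ paths of cost zero cover all nodes except $t$. Buying a single item is the case $k=1$. For larger $k$, consider a traveler who can be at any of $k$ locations on the way to a destination. Each day, the traveler sees the current fares out of the present location, and either buys a ticket or waits. Trips may take several days, the fare distributions may change daily, and on the last day every location offers some ticket to the destination. Each pair of a location and a day is a node, and waiting at a location is a path of cost zero.

For MHR costs, we show that the optimal online policy is $e(2k-1)$-competitive, and that no ratio below $2k$ is possible (Section~\ref{sec:free}). The costs need not be identically distributed, and those leaving one node may be correlated if their joint survival function is log-concave. For a larger family of distributions, modeled on Weibull distributions of shape $\beta$, the ratio is $\Theta_\beta(k^{1/\beta})$.

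The main work is a lower bound on the prophet. We use the DM's expected remaining cost as a height function on the nodes. Every $s,t$-path descends through all heights, and it can cross a height cheaply only where some edge is unusually cheap. If a node is likely to offer such an edge, then giving up its offers and waiting must raise the height substantially. Along a path of cost zero, these increases telescope.

The same argument applies to arbitrary distributions, provided that every node has a fallback route of cost at most $B$. It gives $\E(ALG)\le e\,B^{k/(k+1)}\E(OPT)^{1/(k+1)}$ (Section~\ref{sec:arbitrary}). The exponent is optimal for every $k$, and no constant below $e$ works for all $k$.

\paragraph{Results: General Graphs.}
Our main theorem allows the cover to have any cost (Section~\ref{sec:general}). If costs are MHR and $k$ covering paths have total expected cost $W$, then
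\[
\E(ALG)\le e(2k-1)\,\E(OPT)+3\sqrt{W\cdot\E(OPT)}.
\]
Both terms are needed: among instances with $W\le r\cdot\E(OPT)$, the worst-case ratio is $\Theta(k+\sqrt r)$. The policy does not depend on the cover, so the bound holds for all covers at once. As an example, consider a firm that must keep a position filled, and is offered contracts of several lengths at MHR prices whenever the position is vacant. The one-period contracts form a covering path. If always taking them costs $r$ times as much as the prophet pays, then the optimal policy is $O(\sqrt r)$-competitive.

\paragraph{Extension: Edge Labels and Capacities.}
Cristi and Oren also let each edge carry up to $d$ labels, each with a capacity. For rewards, they lose a factor of at most $k(d+2)$. For costs, labels are much more damaging. With MHR costs and an unlabeled cover by $k\ge2$ paths of cost zero, the worst-case ratio lies between $\frac12\bigl(\binom{2d}{d}^{\lfloor k/2\rfloor}+1\bigr)$ and $32k(2e)^{kd}$ (Section~\ref{sec:labels}). It is exponential in $k$ already for $d=1$, but still does not depend on the size of the graph.

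\subsection{Related Work}

Work on cost prophet inequalities has concentrated on buying one item. Livanos and Mehta~\cite{LM24,LM25} find the asymptotic ratio for broad classes of IID costs, and Feng and Jin~\cite{FJ24} extend the factor $2$ to quasi-MHR costs. In that special case, their constant is better than our constant $e$. Li and Wu~\cite{LW26} and Yu~\cite{Y26} treat IID costs in a bounded interval. Other variants give the DM several choices~\cite{ABF26} or additional draws~\cite{AB26}, or make the item divisible~\cite{QRVW19}. For one item with bounded independent costs, our Theorem~\ref{thm:arbitrary} reduces to an inequality of Hill~\cite{H83}.

Our online problem is the stochastic Canadian traveller problem~\cite{PY91} on a DAG, where dynamic programming gives an optimal policy~\cite{NK08}. We use this policy, and our contribution is its comparison with the prophet. Frieze and Pegden~\cite{FP16} compare the online and offline costs of buying a path in a complete graph with IID costs, under different rules for revealing edges. We know of no earlier bound on the ratio for costs in terms of a path cover.

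The idea of bounding a random shortest path through a potential on the nodes is inspired by Lyons, Pemantle and Peres~\cite{LPP99}. They show that, for independent exponential costs, the expected distance is at least an effective resistance. Our algorithm for labeled graphs uses the color coding of Alon, Yuster and Zwick~\cite{AYZ95}.

\section{Model}

Let $G=(V,E)$ be a finite DAG, possibly with parallel edges, with distinct nodes $s$ and $t$. No edge enters $s$, and every node has a path to $t$. Each edge $f$ has a random cost $X_f\ge0$ with finite mean. Let $X_v$ be the vector of costs of the edges leaving $v$. The DM knows the distributions and starts at $s$. At each node $v\ne t$, it sees $X_v$ and picks an outgoing edge. A policy is \emph{$c$-competitive} if $\E(ALG)\le c\cdot\E(OPT)$. We write $z^+=\max\{z,0\}$, and $e$ always denotes Euler's number.

\paragraph{Correlation.}
As in~\cite{CO24}, the vectors $X_v$ are mutually independent, while the coordinates of one vector may be dependent.

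\paragraph{Distributions.}
Let $S_v(x)=\PP(X_f\ge x_f\text{ for all }f\text{ leaving }v)$. We say that the costs are \emph{MHR} if every $S_v$ is log-concave. This holds if each $X_v$ has independent MHR coordinates, such as constant, uniform or exponential ones. It also holds if $X_v$ has a log-concave joint law~\cite{P71}, such as a correlated Gaussian conditioned to be non-negative.

For $\beta\ge0$, we say that the costs have \emph{order $\beta$} if
\[
S_v(\lambda x)\ge S_v(x)^{\lambda^\beta}\qquad\text{for all }v\ne t,\ x\ge0\text{ and }0<\lambda\le1.
\]
All costs have order $0$. MHR costs have order $1$, because $S_v(0)=1$. Independent costs have order $\beta$ if each is constant or Weibull with shape at least $\beta$. For a single variable, order $1$ is the increasing failure rate average condition of reliability theory~\cite{BP75}.

\paragraph{Path Covering.}
A \emph{cover} is a family of directed paths $P_1,\dots,P_k$ whose nodes together form $V\setminus\{t\}$. The paths may overlap, may start and end anywhere, and may consist of one node. The \emph{cost} of the cover is $W=\sum_i\sum_{f\in P_i}\E(X_f)$. An edge is \emph{free} if its cost is zero almost surely, and a cover is free if $W=0$. Deleting $t$ turns a covering by $s,t$-paths, as used in~\cite{CO24}, into a cover in our sense.

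\paragraph{Edge Labels.}
In Section~\ref{sec:labels} only, each edge has a set of labels, and each label $\ell$ has an integer capacity $c_\ell\ge1$. Both the DM and the prophet may use at most $c_\ell$ edges with label $\ell$. Following~\cite{CO24}, we require an unlabeled edge parallel to each labeled one. That edge may be expensive.

\section{Graphs with a Free Cover}\label{sec:free}

We begin with free covers, where the argument is shortest. The lemmas of this section are also the basis of the later ones.

\subsection{Costs of Positive Order}

\begin{theorem}\label{thm:free}
If the costs have order $\beta>0$ and the graph has a free cover by $k$ paths, then the optimal policy satisfies
\[
\E(ALG)\le\bigl(e\,((\beta+1)k-\beta)\bigr)^{1/\beta}\,\E(OPT).
\]
In particular, it is $e(2k-1)$-competitive for MHR costs.
\end{theorem}

\paragraph{Algorithm.}
Set $U(t)=0$ and, in reverse topological order, define
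\begin{equation}\label{eq:bellman}
Y_v=\min_{f=(v,u)}\bigl(X_f+U(u)\bigr),\qquad U(v)=\E(Y_v).
\end{equation}
At node $v$, the algorithm takes an edge that attains the minimum. By independence and backward induction, its expected cost from $v$ is $U(v)$, and no policy does better. Let $\theta=U(s)=\E(ALG)$. Our upper bounds are trivial if $\theta=0$, so we assume $\theta>0$.

\medskip
In the next three lemmas, the costs have order $\beta\ge0$. For $v\ne t$ and $y\ge0$, let $x^v(y)$ be the vector with coordinate $(y-U(u))^+$ for each edge $(v,u)$, and define
\[
H_v(y)=-\ln\PP(Y_v\ge y)=-\ln S_v(x^v(y)).
\]
This function is non-negative and non-decreasing, and it is finite at the mean $U(v)$. Since $x^v(\lambda y)\le\lambda x^v(y)$, we have
\begin{equation}\label{eq:star}
H_v(\lambda y)\le\lambda^\beta H_v(y)\qquad\text{for }0<\lambda\le1.
\end{equation}
Define the \emph{load} of $v$ and the total load by
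\[
L(v)=\int_0^{\min\{\theta,U(v)\}}H_v(y)\,dy,\qquad L=\sum_{v\ne t}L(v).
\]
We first show that the prophet can do much better than the DM only if the total load is large.

\begin{lemma}\label{lem:levels}
For every $0<\lambda\le1$, we have $\E(OPT)\ge\lambda\theta\exp(-\lambda^\beta L/\theta)$.
\end{lemma}

\begin{proof}
Call each $y\in(0,\theta]$ a \emph{level}. A node $v$ \emph{opens} level $y$ if $U(v)\ge y$ and some edge $f=(v,u)$ has $X_f<\lambda(y-U(u))$. A level is \emph{closed} if no node opens it. Let $Z$ be the Lebesgue measure of the set of closed levels.

Fix an $s,t$-path $P$ and a closed level $y$. Since $U(s)=\theta$ and $U(t)=0$, some edge $f=(v,u)$ of $P$ has $U(v)\ge y>U(u)$. As $v$ does not open $y$, the level lies in the interval $(U(u),\,U(u)+X_f/\lambda]$. Hence the closed levels are covered by intervals of total length $\sum_{f\in P}X_f/\lambda$. It follows that, in every realization,
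\begin{equation}\label{eq:closed}
OPT\ge\lambda Z.
\end{equation}
If $U(v)\ge y$, then by the definition of order,
\begin{equation}\label{eq:open}
\PP(v\text{ does not open }y)=S_v(\lambda x^v(y))\ge\exp(-\lambda^\beta H_v(y)).
\end{equation}
Let $A(y)=\sum_{v:\,U(v)\ge y}H_v(y)$, so that $\int_0^\theta A(y)\,dy=L$. By independence, level $y$ is closed with probability at least $\exp(-\lambda^\beta A(y))$. Fubini's theorem and Jensen's inequality give
\[
\E(Z)\ge\int_0^\theta\exp(-\lambda^\beta A(y))\,dy\ge\theta\exp(-\lambda^\beta L/\theta).\qedhere
\]
\end{proof}

Next, we charge the load of a node to the increase in $U$ caused by waiting there. Along a free path, $U$ can grow far beyond $\theta$, so we discount the increases at large heights. Define
\[
\Psi(b)=\int_0^b\min\bigl\{1,(\theta/z)^{\beta+1}\bigr\}\,dz.
\]
This function is increasing and $1$-Lipschitz, and $\Psi(\theta)=\theta$. If $\beta>0$, then $\Psi(\infty)=(1+1/\beta)\theta$. Below, we allow $b=\infty$ only when $\beta>0$.

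\begin{lemma}\label{lem:node}
Let $v\ne t$ and $a=U(v)$. For every $b\ge a$,
\[
L(v)\le\Psi(b)-\Psi(a)+\bigl(1+H_v(a)\bigr)\,\E\bigl((Y_v-b)^+\bigr).
\]
\end{lemma}

\begin{proof}
Write $Y=Y_v$, $H=H_v$, $h=H(a)$ and $R=\E((Y-b)^+)$. If $a=0$ or $h=0$, then $L(v)=0$, so assume that both are positive. We claim that
\begin{equation}\label{eq:one}
\int_0^aH(y)\,dy\le\int_a^b(a/z)^{\beta+1}\,dz+(1+h)R.
\end{equation}
The claim implies the lemma. Indeed, let $\rho=\min\{1,\theta/a\}$. By~\eqref{eq:star},
\[
L(v)=\rho\int_0^aH(\rho y)\,dy\le\rho^{\beta+1}\int_0^aH(y)\,dy,
\]
and $(\rho a/z)^{\beta+1}\le\min\{1,(\theta/z)^{\beta+1}\}$ for $z\ge a$.

To prove~\eqref{eq:one}, rescale so that $a=1$, and put
\[
I=\int_0^1H(y)\,dy,\qquad g(z)=(\beta+1)\int_1^zw^{-\beta-1}\,dw,\qquad\gamma=\frac{1-e^{-h}}{h}.
\]
We must show that $I\le g(b)/(\beta+1)+(1+h)R$. By~\eqref{eq:star}, we have $I\le h/(\beta+1)$, which suffices if $h\le g(b)$. So suppose that $h>g(b)$.

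By concavity, $1-e^{-x}\ge\gamma x$ for $0\le x\le h$. Using this and $\E(Y)=1$, we obtain
\begin{equation}\label{eq:balance}
\gamma I\le\int_0^1\bigl(1-e^{-H(y)}\bigr)\,dy=\E\bigl((1-Y)^+\bigr)=\E\bigl((Y-1)^+\bigr)=\int_1^be^{-H(z)}\,dz+R.
\end{equation}
Let $1\le z<b$. Then $H(z)\ge hz^\beta$ by~\eqref{eq:star}, and $h\ge g(z)$. Also,
\[
z^\beta g(z)=(\beta+1)\int_1^z(z/w)^\beta\,\frac{dw}{w}\ge(\beta+1)\ln z.
\]
Combining these three facts,
\[
H(z)-h\ge h(z^\beta-1)\ge g(z)(z^\beta-1)\ge(\beta+1)\ln z-g(z).
\]
Since $g'(z)=(\beta+1)z^{-\beta-1}$, this gives
\[
\int_1^be^{-H(z)}\,dz\le e^{-h}\int_1^bz^{-\beta-1}e^{g(z)}\,dz=\frac{e^{-h}\bigl(e^{g(b)}-1\bigr)}{\beta+1}\le\frac{\gamma\,g(b)}{\beta+1}.
\]
The last step uses $e^x-1\le x(e^h-1)/h$ for $0\le x\le h$. Substituting in~\eqref{eq:balance} yields $I\le g(b)/(\beta+1)+R/\gamma$. Finally, $1/\gamma\le1+h$, because $(1+h)e^{-h}\le1$.
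\end{proof}

\begin{lemma}\label{lem:total}
If the graph has a free cover by $k$ paths, and $Y_v\le b$ almost surely for all $v\ne t$, then $L\le k\Psi(b)-\theta$.
\end{lemma}

\begin{proof}
Let $v_1,\dots,v_m$ be a path of the cover. For $i<m$, the free edge to $v_{i+1}$ gives $Y_{v_i}\le U(v_{i+1})$ almost surely. So Lemma~\ref{lem:node} gives $L(v_i)\le\Psi(U(v_{i+1}))-\Psi(U(v_i))$. It also gives $L(v_m)\le\Psi(b)-\Psi(U(v_m))$. Hence the loads on this path sum to at most $\Psi(b)-\Psi(U(v_1))$. Loads are non-negative, so we can add these bounds over the cover. One of the paths starts at $s$, and $\Psi(U(s))=\theta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:free}]
Let $K=(\beta+1)k-\beta\ge1$. Lemma~\ref{lem:total} with $b=\infty$ gives $L/\theta\le K/\beta$. Lemma~\ref{lem:levels} with $\lambda=K^{-1/\beta}$ then gives $\E(OPT)\ge\theta\,(eK)^{-1/\beta}$.
\end{proof}

To see that the dependence on $k$ is optimal, we take $k$ copies of the hard instance of~\cite{LM24}.

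\begin{example}[Lower bound of $2k$ for MHR costs]\label{ex:lanes}
Take $k$ disjoint free paths with $n$ nodes each, and join $s$ to their first nodes by free edges. Each of these $kn$ nodes has an edge to $t$, with an independent cost satisfying $\PP(X\ge x)=\exp(-x^\beta)$. The prophet pays the smallest cost, so $\E(OPT)=\Gamma(1+1/\beta)(kn)^{-1/\beta}$.

The DM must commit to one path. It pays $u_n$ in expectation, where $u_0=\infty$ and $u_{j+1}=\int_0^{u_j}\exp(-x^\beta)\,dx$. This sequence decreases to $0$, and $u_{j+1}=u_j\bigl(1-u_j^\beta/(\beta+1)+O(u_j^{2\beta})\bigr)$. Thus $u_{j+1}^{-\beta}-u_j^{-\beta}\to\beta/(\beta+1)$, and as $n\to\infty$ the ratio tends to
\[
\frac{\bigl((1+1/\beta)k\bigr)^{1/\beta}}{\Gamma(1+1/\beta)}.
\]
For $\beta=1$, the costs are MHR and the limit is $2k$.
\end{example}

\subsection{Arbitrary Distributions}\label{sec:arbitrary}

We now allow any distributions, with any correlation among the edges leaving a node. An instance has \emph{fallback $B$} if every node has a fixed path to $t$ whose cost is at most $B$ almost surely.

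\begin{theorem}\label{thm:arbitrary}
If the instance has fallback $B$ and a free cover by $k$ paths, then the optimal policy satisfies
\[
\E(ALG)\le e^{(k-1)/(k+1)}\,B^{k/(k+1)}\,\E(OPT)^{1/(k+1)}.
\]
\end{theorem}

\begin{proof}
Let the fallback path of $v$ begin with $f=(v,u)$, and let $T$ be the cost of its other edges. Then $U(u)\le\E(T)$, and $T$ is independent of $X_f$. Hence $Y_v\le X_f+\E(T)\le B$ almost surely. In particular, $\theta\le B$. For $\beta=0$, we have $\Psi(B)=\theta(1+\ln(B/\theta))$, so Lemma~\ref{lem:total} gives $L/\theta\le k-1+k\ln(B/\theta)$. Lemma~\ref{lem:levels} with $\lambda=1$ yields $\E(OPT)\ge e^{-(k-1)}\theta^{k+1}/B^k$.
\end{proof}

\begin{example}[The exponent is optimal]
We use the graph from the $1/(k+1)$ upper bound in~\cite{CO24}. Join $s$ to $k$ nodes by free edges. Each of them has an edge to $t$ that independently costs $1$ with probability $p$, and $0$ otherwise. Add an edge from $s$ to $t$ of cost $p$. This instance has fallback $1$, and for every $p\in(0,1)$ we have $\E(ALG)=p$ and $\E(OPT)=p^{k+1}$.
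\end{example}

\begin{example}[The constant $e$ is optimal]
Fix $n\ge2$ and $k>n^2$. Take nodes $(i,j)$ in rows $1\le i\le k$ and columns $0\le j\le n^2$. Let $s=(1,n^2-n)$, and omit the earlier nodes of row $1$. Add the following edges whenever their endpoints exist.
\begin{itemize}
\item Free edges lead from $(i,j)$ to $(i,j+1)$ through a new node $w_{ij}$.
\item Free edges lead from $(i,j)$ to $(i+1,j)$, and from $(i,0)$ to $t$.
\item An edge of cost $1$ leads from $(i,n^2)$ to $t$.
\item A \emph{jump} leads from $w_{ij}$ to $(i+1,(j+1-n)^+)$. Each jump independently costs $0$ with probability $1/n$, and $1$ otherwise.
\end{itemize}
The rows form a free cover, and the instance has fallback $1$. By backward induction, $U(i,j)$ and $U(w_{ij})$ are at least $j/n^2$. This is immediate at nodes without a jump, and at the others
\[
U(w_{ij})\ge\Bigl(1-\frac1n\Bigr)\frac{j+1}{n^2}+\frac1n\cdot\frac{j+1-n}{n^2}=\frac{j}{n^2}.
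\]
Therefore $\E(ALG)\ge1-1/n$.

Suppose the prophet is at $(i,j)$, with $i<k$ and $1\le j\le n^2-n$. It inspects the $n-1$ jumps at $w_{ij},\dots,w_{i,j+n-2}$. If one of them costs $0$, it takes that jump and lands in a smaller column. Otherwise it moves to $(i+1,j)$. Given the earlier rows, the second case has probability $p=(1-1/n)^{n-1}$. The prophet pays nothing if it reaches column $0$. If it does not, then it jumps fewer than $n^2$ times in the first $k-1$ rows. There are at most $k^{n^2}$ choices of the rows where it jumps, so $\E(OPT)\le k^{n^2}p^{k-n^2}$. Consequently,
\[
\liminf_{k\to\infty}\frac{\E(ALG)}{\E(OPT)^{1/(k+1)}}\ge\frac{1-1/n}{p},
\]
and the right-hand side tends to $e$ as $n\to\infty$.
\end{example}

\section{General Graphs}\label{sec:general}

We return to MHR costs and let the edges of the cover have random costs too.

\begin{theorem}\label{thm:general}
If the costs are MHR and the graph has a cover by $k$ paths of cost $W$, then the optimal policy satisfies
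\[
\E(ALG)\le e(2k-1)\,\E(OPT)+3\sqrt{W\cdot\E(OPT)}.
\]
\end{theorem}

The last term of Lemma~\ref{lem:node} no longer vanishes. We control it with a standard property of MHR variables~\cite{BP75}.

\begin{lemma}\label{lem:mhr}
If the costs are MHR, then $H_v(U(v))\le1$ for all $v\ne t$.
\end{lemma}

\begin{proof}
The probability $\PP(Y_v\ge y)$ is the value of $S_v$ at the vector with coordinates $y-U(u)$. This vector is affine in $y$, so $H_v$ is convex. By the definition of $H_v$, we have $\PP(H_v(Y_v)\ge z)\le e^{-z}$ for all $z\ge0$. Jensen's inequality gives $H_v(\E(Y_v))\le\E(H_v(Y_v))\le1$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:general} and Tightness}

\begin{proof}
Take $\beta=1$, so that $\Psi(\infty)=2\theta$. Let $f=(v,u)$ be an edge of the cover, and let $b=\max\{U(v),U(u)\}$. From $Y_v\le X_f+U(u)$, we get
\[
\E\bigl((Y_v-b)^+\bigr)\le\E(X_f)\qquad\text{and}\qquad b\le U(u)+\E(X_f).
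\]
Since $\Psi$ is increasing and $1$-Lipschitz, Lemmas~\ref{lem:node} and~\ref{lem:mhr} give
\[
L(v)\le\Psi(U(u))-\Psi(U(v))+3\,\E(X_f).
\]
For the last node $v$ of a path, Lemma~\ref{lem:node} gives $L(v)\le2\theta-\Psi(U(v))$. Summing over the cover as in Lemma~\ref{lem:total}, we find that $L\le(2k-1)\theta+3W$.

Apply Lemma~\ref{lem:levels} with $1/\lambda=2k-1+3W/\theta$. It gives $\E(OPT)\ge\lambda\theta/e$, that is,
\[
\theta^2\le e(2k-1)\,\E(OPT)\cdot\theta+3eW\,\E(OPT).
\]
Hence $\theta\le e(2k-1)\,\E(OPT)+\sqrt{3eW\,\E(OPT)}$, and $3e<9$.
\end{proof}

The second term is necessary, even on the graphs that Cristi and Oren describe as having one focal path.

\begin{example}[Width $1$ with a costly cover]\label{ex:focal}
Take nodes $s,1,\dots,n,t$. There is a free edge from $s$ to each $i$, and an edge of cost $1$ from $i$ to $i+1$ for $i<n$. Each $i$ has an edge to $t$ whose cost is independent and uniform on $[0,1]$. The DM never gains by moving from $i$ to $i+1$, so $\E(ALG)=1/2$. The prophet pays $\E(OPT)=1/(n+1)$. The single path $s,1,\dots,n$ is a cover of cost $n-1=(n^2-1)\,\E(OPT)$.

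Given $r\ge0$, choose $n=\lfloor\sqrt{r+1}\rfloor$. The cover then costs at most $r\cdot\E(OPT)$, and the ratio is $(n+1)/2\ge\sqrt r/2$.
\end{example}

Consider all MHR instances that have a cover by at most $k$ paths of cost at most $r\cdot\E(OPT)$. By Theorem~\ref{thm:general} and Examples~\ref{ex:lanes} and~\ref{ex:focal}, their worst-case ratio lies between $\max\{2k,\sqrt r/2\}$ and $e(2k-1)+3\sqrt r$.

\section{Graphs with Edge Labels}\label{sec:labels}

\begin{theorem}\label{thm:labels}
Suppose that the costs are MHR, each edge has at most $d\ge1$ labels, and the graph has a free cover by $k$ paths of unlabeled edges. Then some policy satisfies $\E(ALG)\le32k(2e)^{kd}\,\E(OPT)$.
\end{theorem}

We reduce to an unlabeled graph in which the prophet's path survives with small probability, and in which different nodes share costs. For this we need a version of Theorem~\ref{thm:free} that bounds the lower tail of $OPT$ and does not use independence.

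\begin{lemma}\label{lem:tail}
Consider an unlabeled graph with costs of order $1$ and a free cover by $K$ paths, where the vectors $X_v$ may be dependent. Define $\theta=U(s)$ by~\eqref{eq:bellman}. Then $\theta\cdot\PP(OPT\le x)\le8Kx$ for all $x>0$.
\end{lemma}

\begin{proof}
The claim is trivial for $x>\theta/2$. Otherwise, let $\lambda=2x/\theta\le1$. The proofs of \eqref{eq:closed}, \eqref{eq:open} and Lemmas~\ref{lem:node} and~\ref{lem:total} do not use independence. By~\eqref{eq:open}, a node $v$ with $U(v)\ge y$ opens level $y$ with probability at most $\lambda H_v(y)$. A union bound and Lemma~\ref{lem:total} give $\E(\theta-Z)\le\lambda L\le2K\lambda\theta$. By~\eqref{eq:closed}, the event $OPT\le x$ implies $\theta-Z\ge\theta/2$. By Markov's inequality, this has probability at most $4K\lambda=8Kx/\theta$.
\end{proof}

\paragraph{Algorithm.}
Let $q=kd$, and create $c_\ell$ tokens for each label $\ell$. For a coloring $\chi$ of the tokens with $q$ colors, define an unlabeled DAG $G_\chi$ as follows. Its nodes are $t$ and the pairs $(v,C)$, where $v\ne t$ and $C$ is a set of colors. It starts at $(s,\emptyset)$. Consider an edge $f=(v,u)$ and a choice of one token for each label of $f$, such that the chosen tokens have distinct colors outside $C$. If $C'$ is the set of these colors, add an edge of cost $X_f$ from $(v,C)$ to $(u,C\cup C')$, or to $t$ if $u=t$. For an unlabeled edge, $C'=\emptyset$.

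Let $\theta_\chi$ be the value that~\eqref{eq:bellman} assigns to the start of $G_\chi$. The algorithm picks a coloring that minimizes $\theta_\chi$, and follows the minimizing edges of~\eqref{eq:bellman} in $G_\chi$.

\begin{proof}[Proof of Theorem~\ref{thm:labels}]
A path in $G_\chi$ uses each color at most once, and so each token at most once. It therefore gives a feasible path in $G$. Every node of $G_\chi$ reaches $t$ through unlabeled edges. The algorithm visits at most one copy of each $v$, and its history before that visit is independent of $X_v$. By backward induction, $\E(ALG)=\min_\chi\theta_\chi$.

Fix the costs, and take an optimal feasible path in $G$ with as few labeled edges as possible. Suppose that the tails of two of its labeled edges lie on the same path $P_i$ of the cover. By acyclicity, they appear in the same order on both paths. Following $P_i$ between them keeps the path feasible and optimal, and removes a labeled edge. This is a contradiction, so the path has at most $k$ labeled edges.

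The labels of this path can thus be served by at most $q$ distinct tokens. Under a uniformly random coloring, these tokens get distinct colors with probability at least $q!/q^q\ge e^{-q}$. In that case, the shortest path in $G_\chi$ has cost $OPT_\chi\le OPT$.

Let $x>2\,\E(OPT)$, so that $\PP(OPT\le x)\ge1/2$. By averaging, some fixed $\chi$ has $\PP(OPT_\chi\le x)\ge e^{-q}/2$. The cost vector at $(v,C)$ is obtained from $X_v$ by dropping and repeating coordinates, which preserves order $1$. Also, $G_\chi$ has a free cover by $k2^q$ paths, one for each $P_i$ and each $C$. Lemma~\ref{lem:tail} gives $\theta_\chi\le16k(2e)^qx$. Letting $x$ decrease to $2\,\E(OPT)$ completes the proof.
\end{proof}

\subsection{An Exponential Lower Bound}

In the next instance, the labels make waiting useless even though it is free. The label sets are the complementary pairs that attain equality in Bollob\'as's set-pair inequality~\cite{B65}.

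\begin{example}[Lower bound of $2^{\Omega(kd)}$]
Let $k\ge2$, $m=\lfloor k/2\rfloor$ and $D=\binom{2d}{d}$. Take nodes $(i,p)$ in rows $1\le i\le2m$ and positions $0\le p<D^m$, with $s=(1,0)$. For $p<D^m$, we read $(2m+1,p)$ as $t$. Free unlabeled \emph{waiting} edges join $(i,p)$ to $(i,p+1)$, so the $2m\le k$ rows form a free cover.

For each $j\le m$, create a set $\Lambda_j$ of $2d$ new labels of capacity $1$, and number its $d$-element subsets $S_{j,0},\dots,S_{j,D-1}$. For every $p$ and every $0\le a<D$, add the following edges, provided that the new position is below $D^m$:
\begin{align*}
(j,p)&\to(j+1,\ p+aD^{j-1})&&\text{with labels }S_{j,a},\\
(m+j,p)&\to(m+j+1,\ p+(D-1-a)D^{j-1})&&\text{with labels }\Lambda_j\setminus S_{j,a}.
\end{align*}
All labeled edges leaving $(m+1,p)$ have the same cost $Z_p$, where the $Z_p$ are independent and uniform on $[0,1]$. The other labeled edges are free. Finally, add unlabeled \emph{penalty} edges of cost $1$, one parallel to each labeled edge and one from each node other than $t$ to $t$. Each cost vector is constant or uniform on a segment, so the costs are MHR.

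Consider a feasible path without penalty edges. It takes one labeled edge out of each row. Its edges out of rows $j$ and $m+j$ have disjoint labels, so they use the same $a$. Its labeled edges therefore advance the position by $\sum_j(D-1)D^{j-1}=D^m-1$ in total, and it cannot use any waiting edge. Conversely, for each $p$, the base-$D$ digits of $p$ give such a path through $(m+1,p)$. Thus $\E(OPT)=\E(\min_pZ_p)=1/(D^m+1)$.

If the DM enters row $m+1$ at position $p$, then it pays at least $Z_p$: it either leaves at once by a labeled edge, or uses a penalty edge somewhere on its path. It chooses $p$ before seeing any of these costs. If it never enters that row, it pays at least $1$. So every policy has $\E(ALG)\ge1/2$, and the ratio is at least $(D^m+1)/2$. Since $D^m\ge2^{kd/3}$, the exponent in Theorem~\ref{thm:labels} is optimal up to a constant factor.
\end{example}

\section{Discussion}

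For MHR costs, a cover by $k$ paths that costs at most $r$ times the prophet's expected cost gives a worst-case ratio of $\Theta(k+\sqrt r)$. So path covers govern planning with costs, as they do with rewards, once their price is taken into account. Several questions remain.
\begin{itemize}
\item Exact constants: For a free cover and MHR costs, the worst-case ratio lies between $2k$ and $e(2k-1)$. What is its leading constant? With labels, what is the base of the exponential?
\item Fixed itineraries: Example~\ref{ex:lanes} makes the DM choose among $k$ routes. Suppose instead that the DM must buy $k$ legs in a prescribed order, each taking one time step, and only chooses when to buy each. Is the ratio for MHR costs then sublinear in $k$?
\end{itemize}

\end{document}
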